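# Generic Uniqueness for Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether principal component pursuit with reduced linear measurements needs a strongly convex term in order to have a unique solution. For $n\times n$ data with $n$ large, the answer depends on the weight $\lambda$ of the $\ell_1$ norm. We first show that, for every $\lambda$ from $C/n$ up to the usual value $1/\sqrt n$, the convex program has infinitely many solutions on an open set of data, even after a random reduction of the measurements. Second, we show that for $\lambda\ge 3/\sqrt n$ the solution is unique for almost all data, with no assumption on rank, sparsity or incoherence.

## 1. Introduction

Splitting a matrix into a low-rank part and a sparse part is a common task in video analysis, image alignment and statistics. Candès, Li, Ma and Wright [1] proved that the program
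$$\text{minimize }\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to }\ L+S=M\tag{1}$$
with $\lambda=1/\sqrt n$ recovers an incoherent low-rank matrix from randomly placed errors. Ganesh, Min, Wright and Ma [2] extended this to reduced measurements.

Zhang, Cai, Cheng and Zhu [3] showed that recovery survives the addition of a small strongly convex term. You, Wan and Liu [4] treated the reduced problem in the same way, and named uniqueness of the solution as a reason for adding the term. We ask whether the term is needed for that purpose. Particular ties, such as a single row of ones, are easy to find, but one might expect any continuously distributed noise to remove them.

Related results support this expectation. The lasso with a generic design always has a unique solution [5], and generic semidefinite and semialgebraic programs are nondegenerate [6, 7]. However, those theorems perturb the objective or all the constraint coefficients. Here the objective is fixed, and $L$ and $S$ are measured by the same operator. For nuclear norm problems, Hoheisel and Paquette [8] and Fadili, Nghia and Phan [9] characterize uniqueness at a given solution, which leaves open how often it holds. We show that the expectation is false at the usual weight and true at three times that weight.

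### 1.1. Basic problem formulations

Let $Q\subset\mathbb R^{n\times n}$ be a subspace of dimension $q\ge1$, and let $p=n^2-q$. Write $f(L,S)=\|L\|_*+\lambda\|S\|_1$. We study
$$\text{minimize }\ f(L,S)\quad\text{subject to }\ \mathcal P_Q(L+S)=\mathcal P_QM,\tag{2}$$
which is (1) when $p=0$. Its strongly convex version is
$$\text{minimize }\ f(L,S)+\tfrac1{2\tau}\big(\|L\|_F^2+\|S\|_F^2\big)\quad\text{subject to }\ \mathcal P_Q(L+S)=\mathcal P_QM.\tag{3}$$
For noisy data one often fixes $\nu>0$ and solves
$$\text{minimize }\ f(L,S)+\tfrac1{2\nu}\|\mathcal P_Q(M-L-S)\|_F^2.\tag{4}$$
For comparison, we recall the known uniqueness theorem for (2).

**Theorem 1.1** ([2]). *Fix $C_p>0$. Let $L_0$ be $\mu$-incoherent with rank below $C_rn/(\mu\log^2n)$, and let $S_0$ have random signs and Bernoulli support of density below $\rho_0$, where $C_r,\rho_0$ are numerical constants. If $Q$ is random, $p<C_pn$ and $\lambda=1/\sqrt n$, then with high probability $(L_0,S_0)$ is the only solution of (2) for $M=L_0+S_0$.*

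Matrices with such a decomposition form a null set. We say that (2) is *generically unique* if it has exactly one solution for Lebesgue almost every $M$. Theorems 3.2 and 3.3 give the following picture for large $n$ and random $Q$ with $p\le n^2/(1+\log n)$, including $p=0$.

| Weight | Generically unique? |
|---|---|
| $\lambda<1/n$ | yes, almost surely |
| $C/n\le\lambda\le1/\sqrt n$ | no, with high probability |
| $\lambda\ge\sqrt{8/(n-2)}$ | yes, almost surely |

### 1.2. Contents and notations

We write $\|X\|$ for the operator norm and $\|X\|_\infty$ for the largest absolute entry. A set of positions also denotes the space of matrices supported on it. For a matrix $G$, let $T_G=\{GX+X'G: X,X'\in\mathbb R^{n\times n}\}$. Random subspaces are uniformly distributed. "With high probability" means with probability $1-O(n^{-\alpha})$ for an absolute $\alpha>0$.

For $\|Y\|\le1$, let $k(Y)$ be the number of singular values equal to $1$, and let $U_Y,V_Y$ contain the corresponding singular vectors. Put
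$$N(Y)=\{U_YZV_Y^*:Z=Z^*\},\qquad \Omega(Y)=\{(i,j):|Y_{ij}|=\lambda\}.$$
We say that $Y$ *certifies* $(L,S)$ if
$$Y\in Q,\quad\|Y\|\le1,\quad\|Y\|_\infty\le\lambda,\quad\langle Y,L\rangle=\|L\|_*,\quad\langle Y,S\rangle=\lambda\|S\|_1.$$

Section 2 proves a dimension bound for sets of certificates and constructs one special certificate. Section 3 turns these into bounds on $\lambda$. Section 4 concludes.

## 2. Important lemmas

We first list two standard lemmas. The first follows from convex duality and the subdifferential of the nuclear norm; see [9, Lemma 3.4].

**Lemma 2.1.** *A feasible pair solves (2) if and only if some $Y$ certifies it, and that $Y$ then certifies every solution. The pairs certified by $Y$ form a convex cone contained in $N(Y)\times\Omega(Y)$. For $\|Y\|\le1$, we have $\langle Y,L\rangle=\|L\|_*$ exactly when $L=U_YZV_Y^*$ with $Z\succeq0$.*

**Lemma 2.2** ([10, Chapters 4, 6, 7]). *The following hold for semialgebraic sets and maps, with $\dim\emptyset=-\infty$.*

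*(a) A map does not increase dimension. If all its fibers over a set $X$ have dimension $j$, their union has dimension $\dim X+j$. The points with a given fiber dimension form a semialgebraic set.*

*(b) A family of nonempty sets has a semialgebraic selection.*

*(c) A map on a nonempty set $X$ is $C^1$ on some semialgebraic $C^1$ manifold in $X$ of dimension $\dim X$.*

Our first main lemma says that prescribing a sparse set of entries never leaves more than the expected dimension, whatever values are prescribed. The proof weighs the number of low-rank dependencies against the cost of each, in the spirit of Birch's treatment of systems of forms [11].

**Lemma 2.3.** *Let $n\ge3$, and let $\Omega$ have at most $(n-2)/8$ positions in each row and column. For every $X_0\in\Omega$ and $0\le k\le n$, the set*
$$\mathcal D=\{Y:\|Y\|\le1,\ k(Y)=k,\ \mathcal P_\Omega Y=X_0\}$$
*has dimension at most $e:=n^2-|\Omega|-\binom{k+1}2$.*

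*Proof.* **A. Bounding the sparse part of a tangent space.** For $G$ of rank $h$, put $\delta(G)=\dim(\Omega\cap T_G)$. Choose $h$ independent rows and $h$ independent columns of $G$. For any other row $i$ and column $j$, there are $x\in\ker G^*$ and $y\in\ker G$ that differ from the $i$th and $j$th coordinate vectors only in the chosen coordinates. Every $X\in T_G$ has $x^*Xy=0$, so $X$ is determined by its chosen rows and columns.

Thus $\delta(G)\le\min(2h,n)(n-2)/8$, which gives
$$2\delta(G)\le nh-\tfrac34h^2-\tfrac12h.\tag{5}$$
Indeed, for $h\le n/2$ the right side is at least $h(5n/8-1/2)$. On $[n/2,n]$ it is concave, and at $h=n$ it equals $n(n-2)/4$.

**B. Finding a dependency.** Suppose that $\dim\mathcal D>e$. For a partial isometry $G$ of rank $h$, let $\mathcal D_G=\mathcal D\cap(G+T_G^\perp)$. Call $G$ *large* if
$$\dim\mathcal D_G>e-\delta(G)-h^2/4.\tag{6}$$
The zero matrix is large, so we may take a large $G$ of maximal rank $h$. Put $E=\mathcal P_{T_G^\perp}\Omega$, which has dimension $|\Omega|-\delta(G)$.

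Let $\mathcal M\subset\mathcal D_G$ be a semialgebraic $C^1$ manifold of full dimension, and let $Y\in\mathcal M$. Its tangent vectors lie in $T_G^\perp$ and are orthogonal to $E$. They are also orthogonal to $N(Y)$, because $N(Y)$ is spanned by matrices $L$ for which $Y$ maximizes $\langle\cdot,L\rangle$ over the operator norm ball.

The subspace $N(Y-G)\subset N(Y)\cap T_G^\perp$ has dimension $\binom{k-h+1}2$. If it met $E$ only at zero, we would have
$$\dim\mathcal D_G\le(n-h)^2-|\Omega|+\delta(G)-\tbinom{k-h+1}2.$$
Together with (6), this gives $2\delta(G)>(2n-k)h-\frac34h^2-\frac12h$, contrary to (5).

We can therefore select, semialgebraically in $Y\in\mathcal M$, a symmetric $n\times n$ matrix $Z\ne0$ such that
$$\operatorname{range}Z\subset\operatorname{range}V_{Y-G},\qquad H:=YZ\in E.$$

**C. Enlarging $G$.** Shrink $\mathcal M$, keeping its dimension, so that $\Phi:Y\mapsto(H,Z)$ is $C^1$, the matrix $Z$ has constant rank $l\ge1$, and the derivative of $\Phi$ has constant rank. Since $H$ has constant rank $l$, each derivative $(\dot H,\dot Z)$ has $\dot H\in E\cap T_H$.

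If $\dot H=0$, then $H^*H=Z^2$ gives $Z\dot Z+\dot ZZ=0$. In an eigenbasis of $Z$ this reads $(z_i+z_j)\dot Z_{ij}=0$. Constancy of the rank also gives $\dot Z_{ij}=0$ when $z_i=z_j=0$. So the symmetric matrix $\dot Z$ is supported on the pairs with $z_iz_j<0$, and there are at most $l^2/4$ such unordered pairs. Consequently $\Phi$ has a level set of dimension at least
$$\dim\mathcal D_G-\dim(E\cap T_H)-l^2/4.$$

On this level set, $G_1=G+HZ^\dagger$ is a fixed partial isometry of rank $h+l$, where $Z^\dagger$ is the pseudoinverse. Each $Y$ in the level set agrees with $G_1$ on the row space of $G_1$. As $\|Y\|\le1$, this forces $Y-G_1\in T_{G_1}^\perp$. Hence the level set lies in $\mathcal D_{G_1}$.

Finally, $\mathcal P_{T_{G_1}^\perp}=\mathcal P_{T_H^\perp}\mathcal P_{T_G^\perp}$, so $\delta(G_1)=\delta(G)+\dim(E\cap T_H)$. Since $h^2+l^2\le(h+l)^2$, the matrix $G_1$ is large. This contradicts maximality. ∎

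For non-uniqueness, we need a block in which almost all entries are $\pm\lambda$ and the singular value $1$ has high multiplicity.

**Lemma 2.4.** *There is an absolute $C_0\ge1$ with the following property. Let $c\ge16$ be a power of two, $h=2(c-1)$ and $1/\lambda\ge C_0c^5$. Then there are $s\le2c/\lambda$, an $s\times s$ matrix $A$, matrices $U,V\in\mathbb R^{s\times h}$ with orthonormal columns, and a set $F$ of fewer than $\binom{h+1}2$ positions, such that:*

*(a) $|A_{ij}|\le\lambda$, with equality outside $F$.*

*(b) $AV=U$, $A^*U=V$ and $\|A-UV^*\|\le5/c$.*

*(c) The map $\Lambda(D)=U^*DV+V^*D^*U$ is injective on $F$, and $I\in\Lambda(F)$.*

*(d) For every $a\ge1$ there is an $s\times a$ sign matrix $B$ with $U^*B=V^*B=0$ and $\|B\|^2\le ac^2/(c-1)^2+2s$.*

*Proof.* Put $t=\lceil1/(c\lambda)\rceil$ and $s=c^2t$. Let $J$ be the $t\times t$ matrix of ones. A matrix of independent signs is within $O(\sqrt t)$ of its mean in operator norm with positive probability [12, Theorem 4.4.5]. As $t\ge C_0c^4$, there is therefore a sign matrix
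$$P'=-\tfrac2{c-1}J+\Xi,\qquad\|\Xi\|\le t/c^2.$$
Let $\Delta$ be the $c\times c$ matrix with zero diagonal and ones elsewhere. For a $t\times t$ matrix $P$ with $\|P\|_\infty\le1$, set
$$A/\lambda=I\otimes I\otimes P+(\Delta\otimes I+I\otimes\Delta)\otimes J+\Delta\otimes\Delta\otimes P'.$$

Let $w_0=\mathbf 1,w_1,\dots,w_{c-1}$ be the columns of the Sylvester–Hadamard matrix. On the subspace $w_\alpha\otimes w_\beta\otimes\mathbb R^t$, the matrix $A/\lambda$ acts as

- $P+(c-1)^2\Xi$, if $\alpha=\beta=0$;
- $P-2J+P'$, if $\alpha,\beta\ne0$;
- $K:=cJ+P-(c-1)\Xi$, in the remaining $h$ cases.

The first two matrices have norm at most $4t$. The second singular value of $K$ is at most $\|K-cJ\|\le2t$.

At $P=-J$ we have $\|K\|\le(c-1)t+t/c<1/\lambda$. At $P=J$ we have $\|K\|>ct\ge1/\lambda$. Raise the entries of $P$ continuously from $-1$ to $1$, one at a time, and stop when $\|K\|$ first reaches $1/\lambda$. Let $(i,j)$ be the entry last moved, and let $u,v$ be top singular vectors of $K$. The number $u^*Kv$ was strictly smaller just before we stopped, so $u_iv_j>0$.

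Let $\Gamma$ have the columns $w_\alpha\otimes w_0/c$ and $w_0\otimes w_\alpha/c$ for $\alpha\ne0$. Put $U=\Gamma\otimes u$ and $V=\Gamma\otimes v$. Let $F$ consist of the $c^2$ copies of position $(i,j)$ in the diagonal blocks. Then $c^2<(c-1)(2c-1)=\binom{h+1}2$. Parts (a) and (b) hold, since $4\lambda t\le5/c$.

If $D\in F$ has the vector of values $d$, then $\Lambda(D)=2u_iv_j\,\Gamma^*\operatorname{diag}(d)\Gamma$. Every $w_\alpha\otimes w_\beta$ is a multiple of the entrywise product of two columns of $\Gamma$. Hence $\Lambda(D)=0$ implies $d=0$. A suitable constant $d$ gives $\Lambda(D)=I$. This proves (c).

For (d), let $t'\in[t,2t)$ be a power of two, and let $R$ consist of $t$ rows of a Hadamard matrix of order $t'$. Let $\Gamma'$ have the columns $w_\alpha\otimes w_\beta$ with $\alpha,\beta\ne0$. The sign matrix $\Gamma'\otimes R$ has $(c-1)^2t'$ columns, all orthogonal to $U$ and $V$. Its squared norm is $c^2t'\le2s$. Place just enough copies side by side and keep the first $a$ columns. ∎

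Our second main lemma extends this block to a certificate in $Q$. Its last step uses a least squares correction $W^Q$, as in [2, 4]. For a sufficiently large absolute constant $C$, we assume
$$\frac Cn\le\lambda\le\frac1{\sqrt n},\qquad q\ge C\theta p\log n,\qquad\text{where }\ \theta=\max\Big(\frac1{\lambda n},\,n^{-1/10}\Big).\tag{7}$$

**Lemma 2.5.** *Assume (7), with $n$ large and $Q$ random. With high probability there are a matrix $Y_0\in Q$ and a partition $I_1,I_2,I_3$ of $\{1,\dots,n\}$ with the following properties, where*
$$\Sigma=(I_1\times I_1)\cup(I_1\times I_2)\cup(I_2\times I_1).$$

*(a) The $I_1\times I_1$ block of $Y_0$ is a matrix $A$ from Lemma 2.4. The other entries in $\Sigma$ are $\pm\lambda$. The entries outside $\Sigma$ have absolute value less than $\lambda$.*

*(b) $\|Y_0\|=1$, $U_{Y_0}=[U,U_1]$ and $V_{Y_0}=[V,V_1]$, where $U,V$ are padded with zeros and $U_1,V_1$ have $2|I_3|$ columns. The square matrix $\Theta$ formed by stacking the rows $I_3$ of $U_1$ and of $V_1$ is invertible.*

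*(c) $Q^\perp\cap(N(Y_0)+\Sigma)=\{0\}$.*

*Proof.* Implied constants below do not depend on $C$. Write $s,a,m$ for the sizes of $I_1,I_2,I_3$. When $m=0$, the matrices $U_1,V_1,\Theta$ are absent.

**A. Constructing the entries on $\Sigma$.** Using Lemma 2.4, set
$$Y_1=\begin{pmatrix}A&\lambda B&0\\ \lambda B^*&0&0\\0&0&0\end{pmatrix}.$$
Then $Y_1V=U$, $Y_1^*U=V$ and $\|Y_1-UV^*\|\le5/c+\lambda\|B\|$. We choose $c$ and $m$, with $a=n-s-m$, so that this bound is less than $1$.

If $\lambda\le1/(4\sqrt n)$, take $c=16$ and $m=0$. Then $\|B\|^2\le2n$, and $5/16+\sqrt2/4<1$.

Otherwise, let $c$ be the largest power of two with $C_0c^5\le\sqrt n$, and take $m=\lceil14n/c\rceil$. Then $s=O(n^{3/5})$ and $\lambda^2\|B\|^2\le1-12/c+o(1/c)$. The bound is therefore at most $1-1/c+o(1/c)$.

In both cases $s+m=O(\theta n)$. For large $n$ we have $C\theta\le1$, and considering $p\le n^2/2$ and $p>n^2/2$ separately gives $q\ge C\theta n^2/2$. In particular, $q\ge8n(s+m)$.

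**B. Constructing $U_1$ and $V_1$.** The subspace $\mathcal Z=\{0\}\oplus\ker B\oplus\mathbb R^m$ has dimension at least $n-2s$. Both $Y_1$ and $Y_1^*$ annihilate it. If $m>0$, draw independent uniform orthonormal $2m$-frames $U_1,V_1$ in $\mathcal Z$. Their rows indexed by $I_3$ span two independent uniform $m$-dimensional subspaces of $\mathbb R^{2m}$. So $\Theta$ is almost surely invertible.

By concentration on the sphere, with high probability all rows of $U_1$ have norm $O(\sqrt{m\log n/n})$. Given $U_1$, each row of $U_1V_1^*$ has a uniform direction in $\mathcal Z$. Thus with high probability
$$\|U_1V_1^*\|_\infty=O(\sqrt m\,\log n/n)<\lambda/2.$$
Fix such frames, independently of $Q$, and put $\bar Y=Y_1+U_1V_1^*$. Then
$$\|\bar Y\|_F^2\le2sn\lambda^2+2m=O(\theta\lambda^2n^2).$$

**C. Constructing $W^Q$.** Let $\mathcal W$ be the space of matrices with columns in $\mathcal Z\cap U_1^\perp$ and rows in $\mathcal Z\cap V_1^\perp$. It is orthogonal to $\bar Y$ and to $\Sigma$, and
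$$\dim\mathcal W\ge(n-2s-2m)^2\ge p+q/2.$$
Define
$$W^Q=\arg\min\{\|W\|_F:\ W\in\mathcal W,\ \mathcal P_{Q^\perp}W=-\mathcal P_{Q^\perp}\bar Y\}.$$

If $p=0$, then $W^Q=0$. Otherwise, realize $Q^\perp$ as the span of $p$ independent standard Gaussian matrices. Their inner products with $\bar Y$ form a Gaussian vector $g$. Their restrictions to $\mathcal W$ form an independent Gaussian map $\mathcal G:\mathcal W\to\mathbb R^p$, which is almost surely onto. So $W^Q=-\mathcal G^\dagger g$ has a uniform direction in $\mathcal W$, and
$$\|W^Q\|_F^2=g^*(\mathcal G\mathcal G^*)^{-1}g\ \sim\ \|\bar Y\|_F^2\,\frac{\chi^2_p}{\chi^2_{\dim\mathcal W-p+1}}.$$
With high probability the ratio on the right is $O((p+\log n)/q)$. Also with high probability, a uniform unit element of $\mathcal W$ has operator norm $O(n^{-1/2})$ and entries $O(\sqrt{\log n}/n)$ [12, Chapters 3, 4]. Using $\lambda^2n\le1$ and (7), we get
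$$\max\big(\|W^Q\|^2,\ \lambda^{-2}\|W^Q\|_\infty^2\big)=O\Big(\frac{\theta(p+\log n)\log n}q\Big)<\frac14.$$

Put $Y_0=Y_1+U_1V_1^*+W^Q\in Q$. The last two terms vanish on $\Sigma$, which gives (a). The three terms have mutually orthogonal row spaces and column spaces, which gives (b). Finally, $N(Y_0)+\Sigma\subset\mathcal W^\perp$, and $Q^\perp\cap\mathcal W^\perp=\{0\}$ because $\mathcal G$ is onto. This gives (c). ∎

## 3. Bounding parameter $\lambda$

We first give a sufficient condition for non-uniqueness on an open set. We then determine the two ranges of $\lambda$.

**Theorem 3.1.** *Suppose that some $Y_0\in Q$ satisfies (a)–(c) of Lemma 2.5. Then there is a nonempty open set of matrices $M$ for which (2) has a segment of solutions whose endpoints $(L,S)$ and $(L',S')$ obey $\|L-L'\|_F>\|M\|_F$.*

*Proof.* The map $\Lambda$ sends the matrices supported on $I_1\times I_1$ onto the symmetric $h\times h$ matrices. So we can enlarge $F$ to a set $F'\subset I_1\times I_1$ on which $\Lambda$ is bijective. Put
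$$\Omega_0=\Sigma\setminus F',\qquad L_\star=U_{Y_0}V_{Y_0}^*,\qquad S_\star=\mathcal P_{\Omega_0}Y_0,\qquad M_\star=L_\star+S_\star.$$
By the *restricted program* we mean (2) with the extra constraint $\mathcal P_{F'}S=0$.

**A. The restricted program has one solution at $M_\star$.** The matrix $Y_0$ certifies $(L_\star,S_\star)$. By Lemma 2.1, any restricted solution differs from this pair by some $(H,H')$ with
$$H=U_{Y_0}ZV_{Y_0}^*,\qquad Z=Z^*,\qquad H'\in\Omega_0,\qquad H+H'\in Q^\perp.$$
Property (c) gives $H=-H'\in\Omega_0$. In particular, the rows and columns $I_3$ of $H$ vanish, which means $[0,\Theta]Z=0$. Since $\Theta$ is invertible and $Z$ is symmetric, $H=UZ_1V^*$ for a symmetric $Z_1$. For every $D\in F'$ we have $\langle Z_1,\Lambda(D)\rangle=2\langle H,D\rangle=0$. Hence $Z_1=0$.

**B. Nearby data have a certificate containing $A$.** Let $M\to M_\star$, and let $(L,S)$ be a restricted solution for $M$. The pair $(L_\star+M-M_\star,S_\star)$ is feasible, so these solutions stay bounded and their limit points are optimal at $M_\star$. By step A, $(L,S)\to(L_\star,S_\star)$.

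The optimality conditions give $Y\in Q\cap\partial\|L\|_*$ with $Y_{ij}\in\lambda\,\partial|S_{ij}|$ outside $F'$. For $M$ near $M_\star$, the signs of $S$ and $S_\star$ agree on $\Omega_0$. Hence $Y=Y_0$ on $\Omega_0$. We show that $D:=\mathcal P_{F'}(Y-Y_0)$ also vanishes.

The leading $h+2|I_3|$ singular pairs of $L$ define a partial isometry $G$, and $G\to L_\star$. Put $V'=G^*U_{Y_0}$ and $U'=GV'$. Then
$$YV'=U',\qquad Y^*U'=V',\qquad(U',V')\to(U_{Y_0},V_{Y_0}).$$
The stacked rows $I_3$ of $U'$ and $V'$ tend to $[0,\Theta]$. They therefore annihilate a matrix $X$ that tends to $\binom{I_h}{0}$, where $I_h$ is the $h\times h$ identity. Thus $\tilde U=U'X$ and $\tilde V=V'X$ vanish on the rows $I_3$ and tend to $U$ and $V$.

The products $U^*(Y-Y_0)\tilde V$ and $V^*(Y-Y_0)^*\tilde U$ involve only entries of $Y-Y_0$ in $\Sigma$. Consequently
$$U^*D\tilde V=U^*\tilde U-V^*\tilde V,\qquad V^*D^*\tilde U=V^*\tilde V-U^*\tilde U.$$
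Adding these identities gives
$$U^*D\tilde V+V^*D^*\tilde U=0.$$
The linear map on the left tends to $\Lambda$, which is injective on $F'$. So $D=0$ for all $M$ in some open ball $\mathcal O$ about $M_\star$. For such $M$, the matrix $Y$ has the block $A$, and in particular $|Y_{ij}|\le\lambda$ on $F'$. It therefore certifies $(L,S)$ for the unrestricted program (2).

**C. Producing the segment.** Since $|F|<\binom{h+1}2$, there is a symmetric $Z\ne0$ for which $H=UZV^*$ vanishes on $F$. Put
$$L_1=U(Z^2)^{1/2}V^*,\qquad(S_1)_{ij}=|H_{ij}|\,(Y_0)_{ij}/\lambda.$$
For $|x|\le1$ we have $(Z^2)^{1/2}+xZ\succeq0$. Each nonzero entry of $S_1-xH$ lies where $A_{ij}=\pm\lambda$ and has that sign. So every $Y$ from step B certifies $(L_1+xH,S_1-xH)$.

Take $M'\in\mathcal O$, with solution $(L,S)$ from step B, and let $\varepsilon>0$. By the cone property in Lemma 2.1, all the pairs
$$(L_1+\varepsilon L+xH,\ \ S_1+\varepsilon S-xH),\qquad|x|\le1,$$
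solve (2) for $M=L_1+S_1+\varepsilon M'$. These matrices $M$ fill an open ball.

It remains to compare norms. We have $\|L_1\|_F=\|S_1\|_F=\|H\|_F$. For $D\in F$ with $\Lambda(D)=I$, we have $\langle L_1,D\rangle>0=\langle S_1,D\rangle$. Thus $L_1\ne S_1$, and $\|L_1+S_1\|_F<2\|H\|_F$. For small $\varepsilon$, the distance $2\|H\|_F$ exceeds $\|M\|_F$ throughout the ball. ∎

Combining this with Lemma 2.5 gives the first range.

**Theorem 3.2.** *Assume (7), with $n$ large and $Q$ random. With high probability, (2) has infinitely many solutions for every $M$ in a nonempty open set, and two of them obey $\|L-L'\|_F>\|M\|_F$. For $p=0$ the conclusion is deterministic.*

We now turn to the range in which the strongly convex term is not needed.

**Theorem 3.3.** *Let $n\ge3$ and $0\le p<n^2$. Assume*
$$0<\lambda<\frac1n\qquad\text{or}\qquad\lambda\ge\sqrt{\frac8{n-2}}.$$
*For almost every $Q$, program (2) has a unique solution for all $M$ outside a semialgebraic set of dimension less than $n^2$. For each such $M$, the solution of (3) is within $O(1/\tau)$ of it, with a constant depending on $M$, $Q$ and $\lambda$.*

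*Proof.* Classify certificates $Y$ by $k=k(Y)$, $\Omega=\Omega(Y)$ and $X_0=\mathcal P_\Omega Y$. There are finitely many classes, and each lies in a set $\mathcal D$ of the form in Lemma 2.3.

Rows and columns of $Y$ have norm at most $1$, so each contains at most $\lambda^{-2}$ positions of $\Omega$. If $\lambda\ge\sqrt{8/(n-2)}$, Lemma 2.3 gives $\dim\mathcal D\le e$. If $\lambda<1/n$, then $\|Y\|<1$ and $k=0$, and the same bound is immediate.

The subspaces $Q$ containing a given nonzero matrix have codimension $p$ in the Grassmannian. Apply Lemma 2.2(a) to both projections of $\{(Y,Q):0\ne Y\in\mathcal D\cap Q\}$. For almost every $Q$ and every class, we obtain
$$\dim\big((\mathcal D\cap Q)\setminus\{0\}\big)\le e-p.$$

Call $M$ *degenerate* if a solution of (2) has a certificate $Y$ for which the sum $N(Y)+\Omega(Y)+Q^\perp$ is not direct. Such a $Y$ is nonzero, and $M$ belongs to the sum. So the degenerate matrices form a semialgebraic set of dimension at most
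$$(e-p)+\Big(\tbinom{k+1}2+|\Omega|+p-1\Big)=n^2-1.\tag{8}$$
Two distinct solutions differ by a nonzero pair in $N(Y)\times\Omega(Y)$ whose sum is in $Q^\perp$. Hence a nondegenerate $M$ has exactly one solution $\hat x=(\hat L,\hat S)$.

For the rate, we use the known quadratic growth of the nuclear norm (see [9]), and include the short argument. Below, $\kappa$ denotes constants depending on $M,Q,\lambda$, and pairs carry the Euclidean norm. For feasible $x=(L,S)$,
$$\gamma:=f(x)-f(\hat x)=\big(\|L\|_*-\langle Y,L\rangle\big)+\big(\lambda\|S\|_1-\langle Y,S\rangle\big).$$
Both terms are nonnegative, and the second gives $\operatorname{dist}(S,\Omega(Y))\le\kappa\gamma$. For unit vectors $u,v$, the identity
$$2(1-u^*Yv)=\|u-Yv\|^2+v^*(I-Y^*Y)v$$
gives $\operatorname{dist}(uv^*,N(Y))^2\le\kappa(1-u^*Yv)$. Summing over the singular value decomposition of $L$ with the Cauchy–Schwarz inequality, we get $\operatorname{dist}(L,N(Y))^2\le\kappa\|L\|_*\gamma$.

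By directness, the sum of these two distances is a norm on feasible directions. Thus $\|x-\hat x\|^2\le\kappa\gamma$ whenever $\|x\|\le\|\hat x\|$. The solution $x_\tau$ of (3) satisfies
$$0\le\gamma\le\frac{\|\hat x\|^2-\|x_\tau\|^2}{2\tau}\le\frac{\|\hat x\|\,\|x_\tau-\hat x\|}\tau.$$
Therefore $\|x_\tau-\hat x\|\le\kappa/\tau$. ∎

The exceptional set cannot be dropped. Let $p=0$ and $3/\sqrt n\le\lambda\le1$. Put $a=\lfloor\lambda^{-2}\rfloor$, $w=\mathbf 1_a/\sqrt a$ and $D=\operatorname{diag}(1,-1)$. Let $R$ be a plane rotation with cosine $\lambda\sqrt a\ge1/\sqrt2$. Since $R^*D$ is a reflection, $R\otimes w$ certifies $((R+xD)\otimes w,(I-xD)\otimes w)$ for all $|x|\le1$, after padding with zeros. All these pairs have the same sum.

To simplify (7), we now take the usual weight. We also include the noisy program.

**Theorem 3.4.** *Let $n$ be large, and let $Q$ be random with $\dim Q\ge Cn^{19/10}\log n$. With high probability, each of the programs (2) and (4) has*

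*(a) infinitely many solutions on a nonempty open set of data, if $\lambda=1/\sqrt n$;*

*(b) exactly one solution for almost all data, if $\lambda=3/\sqrt n$.*

*Proof.* For (2), apply Theorem 3.2 with $\theta=n^{-1/10}$, and Theorem 3.3 with $n\ge18$.

A pair solves (4) exactly when $Y=\mathcal P_Q(M-L-S)/\nu$ certifies it. This $Y$ is the Euclidean projection of $M/\nu$ onto $\{Y\in Q:\|Y\|\le1,\ \|Y\|_\infty\le\lambda\}$, so it is a continuous function $Y(M)$. The solutions of (4) are those of (2) for the data $\Psi(M)=M-\nu Y(M)$.

If $Y$ certifies a solution of (2) for $M'$, then $\Psi(M'+\nu Y)=M'$. So $\Psi$ is continuous and onto, and (a) follows by taking a preimage. If (4) has two solutions, then $M\in\nu Y+N(Y)+\Omega(Y)+Q^\perp$, and the sum of the three subspaces is not direct. The count (8) then gives (b). ∎

## 4. Conclusion

We have determined, up to constant factors at both ends, the weights for which principal component pursuit fails to be generically unique: they run from order $1/n$ to order $1/\sqrt n$. At the weight used in [1–4], the strongly convex term resolves an ambiguity that survives both small perturbations of the data and a random reduction of the measurements. At three times that weight, the convex program already determines the decomposition for almost all data.

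We have not decided the range between $1/\sqrt n$ and $\sqrt{8/(n-2)}$, and we do not claim that the exponent $19/10$ is optimal. We also give no lower bound on the measure of the open sets, and do not know whether they come arbitrarily close to the data of Theorem 1.1.
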